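\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[ruled]{algorithm}
\usepackage{algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand\eps{\varepsilon}
\newcommand\E{\mathbb{E}}
\newcommand\cA{\mathcal{A}}
\newcommand\cC{\mathcal{C}}
\newcommand\cE{\mathcal{E}}
\newcommand\cK{\mathcal{K}}
\newcommand\cS{\mathcal{S}}
\newcommand\cT{\mathcal{T}}
\newcommand\cV{\mathcal{V}}
\newcommand\pimin{\pi_\star}
\newcommand\thit{t_{\mathrm{hit}}}
\newcommand\tmix{t_{\mathrm{mix}}}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\Lap}{Lap}
\DeclareMathOperator{\Diag}{Diag}
\DeclareMathOperator{\Cov}{Cov}

\title{Pufferfish Privacy for Unknown Markov Chains from a Single Sample Path}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This article shows how to release statistics of a time series while hiding the state at each time from \emph{every} adversary who models the series as a time-homogeneous Markov chain. Earlier mechanisms must be told how fast the chain mixes, and otherwise treat the whole series as one record. The mechanism given here is told nothing about the chain. It privately certifies a correlation window from the very path that it protects, and its guarantee covers all transition matrices and all initial distributions. On a long enough path, its noise is of no larger order than that of the Markov quilt mechanism supplied with the true spectral gap and minimum stationary probability. For every lazy reversible chain and for $\delta\le n^{-2}$, the path length $n$ needed to certify a useful window under $(\eps,\delta)$-privacy is $\Theta(\thit\log(1/\delta)/\eps)$, where $\thit$ is the maximal hitting time.
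\end{abstract}

\section{Introduction}

This work addresses the problem of protecting a correlated time series when the strength of the correlation is unknown. Let $X=(X_1,\dots,X_n)$ take values in $[d]^n$, where $[d]:=\{1,\dots,d\}$. A \emph{prior} $(q,Q)$ models $X$ as a time-homogeneous Markov chain with initial distribution $q$ and transition matrix $Q$. A randomized mechanism $\cA$ is \emph{$(\eps,\delta)$-private for $(q,Q)$} if
\begin{equation}\label{eq:def}
 \Pr(\cA(X)\in E\mid X_t=a)\le e^{\eps}\Pr(\cA(X)\in E\mid X_t=a')+\delta
\end{equation}
for all events $E$, all times $t$, and all states $a,a'$ that have positive probability at time $t$. This is the approximate form of Pufferfish privacy \cite{KM14}, with the secrets and priors of Song, Wang and Chaudhuri \cite{SWC17}. Call $\cA$ \emph{$(\eps,\delta)$-Markov-private} if \eqref{eq:def} holds for every $(q,Q)$, including reducible and periodic ones. The question studied here is whether such a mechanism can be accurate.

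The question arises with activity logs, location traces and power consumption records. Differential privacy for single entries does not hide $X_t$, because neighboring entries reveal it. Differential privacy for the entire series forces noise of order $n/\eps$ on a count. The established compromise scales the noise to a bound on the mixing time, but someone has to supply that bound. Fitting a chain to the sensitive data, as in the experiments of \cite{SWC17}, is not covered by the privacy theorems. For instance, a path confined to one well-connected group of states looks rapidly mixing, even though the secret may be which group it is in.

\paragraph{Main results.}
We give an accurate Markov-private mechanism. To our knowledge, it was open whether one exists. The mechanism first computes a \emph{window} $W$, and then runs any algorithm that is differentially private with respect to changes of $W$ consecutive entries. A count is thus released with noise $O(W/\eps)$.

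Let $\gamma$ be the singular value gap of the chain (the absolute spectral gap, if it is reversible), and let $\pimin$ be its least stationary probability. Section~\ref{sec:prelim} defines a resistance parameter $H\le2/(\gamma\pimin)$, which is at most $5\thit$ for lazy reversible chains. Put
\begin{equation}\label{eq:tau}
 \tau:=\frac{\ln(e\gamma H)}{\gamma}\le\frac1\gamma\ln\frac{2e}{\pimin}.
\end{equation}
\begin{enumerate}
\item Section~\ref{sec:lower} gives lower bounds that hold chain by chain. For a lazy reversible chain, a useful window requires $n=\Omega(\thit\log(\eps/\delta)/\eps)$ (Theorem~\ref{thm:length}). A window of order $\tmix$ is needed even when the chain is known (Theorem~\ref{thm:window}).
\item Section~\ref{sec:known} shows that a window of order $\tau$ suffices for a known chain (Theorem~\ref{thm:known}).
\item Section~\ref{sec:empirical} constructs a fully empirical window. The resulting mechanism is Markov-private for every $n$ (Theorem~\ref{thm:safe}). It attains $W=O(\tau)$ once $n\ge CH\log(n/\delta)/\eps$ (Theorem~\ref{thm:accurate}), and it runs in time polynomial in $n$, $d$ and $1/\delta$.
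\end{enumerate}

\paragraph{Related work.}
Kifer and Machanavajjhala showed that privacy against arbitrary priors precludes utility \cite{KM11}, and introduced Pufferfish to restrict the priors \cite{KM14}. The closest work is the Markov quilt mechanism \cite{SWC17}. Given lower bounds $\gamma$ and $\pimin$ for a class of chains, its spectral version adds noise of order $(\eps\gamma)^{-1}\log(1/(\eps\pimin))$ to a count, and is private for that class. Other analyses of correlated data likewise take the correlation model, or a bound on it, as given \cite{YSN15,GK17,CYXX17}. The class of all chains contains $Q=I$, so any additive noise chosen in advance for it must be of order $n$. Differentially private learning of a transition matrix \cite{GGU26} concerns neighboring data sets, which is a different requirement from \eqref{eq:def}.

The idea that we use comes from Hsu, Kontorovich and Szepesv\'ari \cite{HKS15}, who built confidence intervals for the spectral gap of a reversible chain from one path; see \cite{WK19} for non-reversible chains. They control transition counts by martingales, which involve no mixing time. They then regard the true chain as a perturbation of the estimated one, so that the relevant condition number is observable, and pass to a symmetric matrix to compare spectra. We follow this plan, but need a certificate that is itself private and that remains valid conditionally on a secret.

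Several other tools are borrowed. Window privacy is the $w$-event privacy of \cite{KPXP14}. The private test combines propose-test-release \cite{DL09}, sample-and-aggregate \cite{NRS07}, the sparse vector technique \cite{DR14}, and a deletion score like those of \cite{FDY22,LRSS25}. Lemma~\ref{lem:counts} is a Markov form of Csisz\'ar's bound for convex sets \cite{C84}, and resistances are combined with matrix concentration as in \cite{SS11}. For reversible chains, a mixing bound of the form \eqref{eq:tau} is due to Hermon \cite{H22}. Our first lower bound differentiates along a family of priors, in the spirit of the score attack \cite{CWZ23}.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notations}

Throughout, $n,d\ge2$, $\eps\in(0,1]$, $\delta\in(0,1)$ and $\alpha:=\eps/12$. The Laplace distribution of scale $s$ is $\Lap(s)$, and $\osc f:=\max f-\min f$. A non-negative $d\times d$ matrix $N$ has row sums $N_{i\cdot}$, column sums $N_{\cdot j}$ and total mass $|N|$. For $f,g\in\mathbb{R}^d$, set
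\[
 \cE_N(f,g):=\sum_{i,j}N_{ij}(f_i-g_j)^2,\qquad
 \cV_N(f,g):=\min_{c\in\mathbb{R}}\sum_{i,j}N_{ij}\bigl[(f_i-c)^2+(g_j-c)^2\bigr],
\]
and $\omega(f,g):=\max_{i,j}|f_i-g_j|$. Taking extrema over pairs with $\omega>0$, define
\[
 H(N):=|N|\max\frac{\omega^2}{\cE_N},\qquad
 \gamma(N):=\min\frac{\cE_N}{\cV_N},\qquad
 \tau(N):=\frac{\ln(e\gamma(N)H(N))}{\gamma(N)}.
\]
The form $\cE_N$ is the Laplacian of the bipartite graph that joins row $i$ to column $j$ with conductance $N_{ij}$. Thus $H/|N|$ is the largest effective resistance between a row and a column, and can be read from the group inverse of this symmetric Laplacian. If the graph is disconnected, then $H=\infty$, and we do not use $\gamma$ or $\tau$. Otherwise $1-\gamma$ is the second singular value of $(N_{ij}/\sqrt{N_{i\cdot}N_{\cdot j}})_{i,j}$.

\subsection{Setting}

We write $Q$ for the transition matrix of a prior, and $P$ for that of the chain on which accuracy is measured. If $P$ has stationary distribution $\pi$, its parameters $H,\gamma,\tau$ are those of the matrix $M:=\Diag(\pi)P$; likewise for $Q$. With $T_j$ the hitting time of $j$, let
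\[
 \thit:=\max_{i,j}\E_iT_j,\qquad
 \tmix:=\min\Bigl\{s:\max_i\|P^s(i,\cdot)-\pi\|_{\mathrm{tv}}\le1/4\Bigr\}.
\]

A mechanism is \emph{$(\beta,w)$-window-private} if $\Pr(\cA(x)\in E)\le e^\beta\Pr(\cA(x')\in E)$ for all $E$ whenever $x$ and $x'$ agree outside some $w$ consecutive positions. Every $(\beta/w)$-differentially private mechanism has this property.

A \emph{calibrator} is a mechanism with output $W\in[n]$. It is \emph{safe} if $x\mapsto(W,\cA_W(x))$ is $(\eps,\delta)$-Markov-private for every family $(\cA_w)_{w\in[n]}$ in which $\cA_w$ is $(\alpha,w)$-window-private and uses fresh randomness. The constant $W=n$ is safe. The goal is a safe calibrator whose output is small on rapidly mixing data.

\section{Calibration to a given chain}

This section determines what can be hoped for at a fixed chain $P$.

\subsection{Lower bounds}\label{sec:lower}

The first bound is the price of protecting against all priors. It applies in particular to every lazy reversible chain.

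\begin{theorem}\label{thm:length}
Let $X$ be a stationary, irreducible, reversible chain whose eigenvalues are non-negative. Put $\Lambda:=\exp(6\eps+4\eps n/\thit)$.
\begin{enumerate}
\item[(a)] For every $(\eps,\delta)$-Markov-private $\cA$, every state $a$ and every event $E$,
\[
 \Pr(\cA(X)\in E)\le\Lambda\bigl[\Pr(\cA(a,\dots,a)\in E)+\delta/\eps\bigr].
\]
\item[(b)] Every safe calibrator satisfies $\Pr(W(X)\le\eps n/36)\le3\Lambda\delta/\eps$.
\end{enumerate}
\end{theorem}

By (a), if $\delta\ll\eps\ll1$ and $n\ll\thit/\eps$, any Markov-private mechanism behaves on the data nearly as it does on a constant sequence. In (b), a window above $\eps n/36$ is useless, since it puts Laplace noise of scale above $n/3$ on a count. Avoiding this with probability $1/2$ requires
\begin{equation}\label{eq:necessary}
 n\ge\frac{\thit}{4\eps}\Bigl(\ln\frac{\eps}{6\delta}-6\Bigr).
\end{equation}
The second bound holds even if only the true prior has to be protected against.

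\begin{theorem}\label{thm:window}
Let $P$ be ergodic with $\tmix\le n$, and let $\eps<1/16$ and $\delta\le\eps/2$. If every $(\alpha,w)$-window-private mechanism is $(\eps,\delta)$-private for $(\pi,P)$, then $w\ge\tmix/384$.
\end{theorem}

Both theorems are proved in Appendix~\ref{app:lower}.

\subsection{A window for a known chain and its guarantee}\label{sec:known}

Say that $Q$ is \emph{$w$-mixing} if it has a positive stationary distribution $\pi$ with $|Q^w(i,j)/\pi_j-1|\le1/20$ for all $i,j$.

\begin{theorem}\label{thm:known}
\begin{enumerate}
\item[(a)] A chain with $H<\infty$ is $w$-mixing for every integer $w\ge8\tau$.
\item[(b)] If $Q$ is $w$-mixing and $\beta\le1/2$, then every $(\beta,w)$-window-private mechanism is $(6\beta,0)$-private for $(q,Q)$, for every $q$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:known}. Part (b) applies the quilt argument of \cite{SWC17} to a nested sequence of windows, which removes the term $\log(1/\eps)$ from the window length.

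It is tempting to insert a confidence bound for $\tau$ into Theorem~\ref{thm:known}. This meets two obstacles. First, the bound depends on the secret, and making it private seems to require the window that we are trying to find. Second, \eqref{eq:def} conditions on $X_t=a$. Under a slowly mixing prior this event may be far less likely than the failure of the confidence bound, so unconditional coverage is not enough.

\section{Fully empirical calibration}\label{sec:empirical}

\begin{algorithm}
\caption{Empirical privacy window}\label{alg}
\begin{algorithmic}[1]
\renewcommand\algorithmicrequire{\textbf{Input:}}
\REQUIRE Path $x\in[d]^n$, privacy parameters $\eps,\delta$.
\STATE Set $k:=\lceil\ln(8n/\delta)\rceil$, $m:=2k\lceil32/\alpha\rceil$ and $b:=\lfloor n/(2m)\rfloor-1$. If $b<1$, return $W:=n$.
\STATE Cut the last $m(b+1)$ positions into $m$ blocks of $b+1$ consecutive positions. Partition the blocks into groups of size $2k$. Let $\cS$ consist of all sets of $k$ blocks from a common group.
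\STATE For $S\in\cS$, let $N^S_{ij}$ count the transitions $i\to j$ inside the blocks of $S$.
\STATE Window certified by $S$:
\[
 w(S):=\begin{cases}\lceil32\,\tau(N^S)\rceil&\text{if }H(N^S)\le b/10^4,\\ \infty&\text{otherwise.}\end{cases}
\]
\STATE For $w\in[b]$, let $s(w)$ be the least size of a set of blocks that meets every $S\in\cS$ with $w(S)\le w$.
\STATE Draw independent $Z_0\sim\Lap(4/\alpha)$ and $Z_1,\dots,Z_b\sim\Lap(8/\alpha)$. Return the least $W\in[b]$ with $s(W)+Z_W\ge m/4+Z_0$, or $W:=n$ if there is none.
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg} overcomes both obstacles. The quantity $H(N^S)$ is its observable condition number. When it is small, every transition matrix that fits the counts has nearly the observed values of $\gamma$ and $H$.

The first obstacle is handled by a dichotomy on the prior. If the prior mixes within one block, then privacy with respect to blocks protects the secret, and the score $s$ changes by at most one per altered block. If it does not, then with high probability no set $S$ certifies anything, and the output is $n$ whatever the secret is.

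For the second obstacle, let $\Delta$ be the least relative entropy, with respect to the prior, of a count matrix that passes Step~4. A given set $S$ passes with probability at most $e^{-\Delta}$. We show that every secret in the second half of the path has probability at least $n^{-2}e^{-\Delta/2}$. A prior can therefore make such a secret rare only by making the certificate rarer still. Secrets in the first half precede all the blocks, and are handled by the Markov property.

The score is a sum over groups, and each term can be found by enumerating the $4^k=(n/\delta)^{O(1)}$ subsets of a group. The running time is therefore polynomial in $n$, $d$ and $1/\delta$, counting standard linear algebra as exact.

\begin{theorem}\label{thm:safe}
Algorithm~\ref{alg} is a safe calibrator for all $n$, $d$, $\eps$ and $\delta$.
\end{theorem}

The proof is in Appendix~\ref{app:safe}. Assumptions on the data enter only in the next result, which is proved in Appendix~\ref{app:accurate}.

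\begin{theorem}\label{thm:accurate}
There is an absolute constant $C$ with the following property. Let $X$ be a Markov chain with $H<\infty$ and any initial distribution. If
\[
 n\ge C\,\frac{H\ln(n/\delta)}{\eps},
\]
then Algorithm~\ref{alg} returns $W\le81\tau$ with probability at least $1-\delta$.
\end{theorem}

For example, let $G:[d]^n\to\mathbb{R}$ change by at most one when one entry changes. Then $G(X)+\Lap(W/\alpha)$ is $(\eps,\delta)$-Markov-private. In the setting of Theorem~\ref{thm:accurate}, with probability at least $1-\delta$ the scale of the noise is
\[
 O\Bigl(\frac\tau\eps\Bigr)=O\Bigl(\frac1{\eps\gamma}\log\frac1{\pimin}\Bigr).
\]

For reversible chains with non-negative eigenvalues, $H\le5\thit$. If also $\delta\le n^{-2}$ and $\eps\ge1/n$, then $\ln(n/\delta)$ and $\ln(\eps/\delta)$ are both of order $\ln(1/\delta)$. So for $\delta$ below an absolute constant, Theorem~\ref{thm:accurate} matches \eqref{eq:necessary} up to an absolute factor, for each such chain.

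For reversible chains $1/\gamma=O(\tmix)$ \cite{LPW09}, so by Theorem~\ref{thm:window} the window is optimal up to a factor $O(\ln(e\gamma H))$. It is optimal up to a constant whenever $\tau=O(\tmix)$, as for lazy walks on cycles and on bounded-degree expanders.

\section{Discussion}

Time-homogeneity cannot be dropped. A mixture of two sequences that differ at every position is an inhomogeneous Markov chain in which $X_1$ determines the path. When $d\ge3$, any two inputs both differ everywhere from some third input. Privacy for inhomogeneous priors would therefore make all inputs $(2\eps,(1+e^\eps)\delta)$-indistinguishable.

Some questions remain. We have not closed the logarithmic gap between $\tau$ and $\tmix$, and the path length is shown to be sharp only for reversible chains with non-negative eigenvalues. Theorem~\ref{thm:accurate} says nothing about ergodic chains with $\gamma=0$, although privacy still holds for them. The guarantee \eqref{eq:def} does not cover adversaries who also condition on other entries, as in \cite{YSN15}. Finally, the constants were chosen to keep the proofs short, and would have to be reduced considerably for practical use.

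\appendix

\section{Proofs of the lower bounds}\label{app:lower}

\begin{proof}[Proof of Theorem~\ref{thm:length}]
(a) Put $F(x):=\Pr(\cA(x)\in E)+\delta/(e^\eps-1)$. By \eqref{eq:def}, under any prior the values of $\E[F\mid X_t]$ lie in an interval $[c,e^\eps c]$ with $c\le\E F$. Hence, for every $\phi:[d]\to\mathbb{R}$,
\begin{equation}\label{eq:cov}
 |\Cov(F,\phi(X_t))|\le(e^\eps-1)\,\E F\cdot\tfrac12\E|\phi(X_t)-\E\phi(X_t)|.
\end{equation}
We deform $P$ into a chain that avoids one state, along priors whose score is a sum of functions of single entries.

Let $z$ maximize $\E_\pi T_z$, and call the maximum $\bar T$. Then $\thit\le2\bar T$ \cite[Lemma~10.2]{LPW09}. The function $g_i:=\E_iT_z/\bar T$ satisfies $g_z=0$, $0\le g\le2$, $\pi(g)=1$, and $g-Pg=1/\bar T$ off $z$. For $\theta\in[0,1]$, set
\[
 h:=1-\theta+\theta g,\qquad Z:=\langle h,Ph\rangle_\pi,\qquad
 P^{(\theta)}_{ij}:=\frac{P_{ij}h_j}{(Ph)_i},\qquad
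 \pi^{(\theta)}_i:=\frac{\pi_ih_i(Ph)_i}{Z}.
\]
The eigenvalues are non-negative, so $Z\ge\pi(h)^2=1$ and $P_{ii}\ge\pi_i>0$. With irreducibility, this gives $Ph>0$ even at $\theta=1$. The chain $P^{(\theta)}$ is reversible with respect to $\pi^{(\theta)}$, and its stationary path law is
\[
 p_\theta(x)=p_0(x)\,\frac{h(x_1)h(x_n)}{Z}\prod_{1<t<n}\frac{h(x_t)}{Ph(x_t)}.
\]
For $\theta<1$ it follows that $\frac{d}{d\theta}\E_\theta F=\sum_t\Cov_\theta(F,\phi_t(X_t))$, where
\[
 \phi_1=\phi_n=\frac{g-1}{h},\qquad
 \phi_t=\frac{g-1}{h}-\frac{Pg-1}{Ph}=\frac{g-Pg}{h\,Ph}\quad(1<t<n).
\]
At the two ends, $\E_\theta|\phi_t|=\pi(|g-1|Ph)/Z\le1$. In the interior, $\phi_t$ has mean zero and $\frac12\E_\theta|\phi_t|=(1-\pi_z)/(\bar TZ)\le2/\thit$. By \eqref{eq:cov}, Gr\"onwall's inequality, continuity at $\theta=1$, and $e^\eps-1\le2\eps$,
\[
 \E_0F\le\exp(4\eps+4\eps n/\thit)\,\E_1F.
\]

The law $p_1$ avoids $z$. Make $z$ absorbing in $P^{(1)}$, and start from the equal mixture of $\pi^{(1)}$ and the point mass at $z$. Privacy of $X_1$ under this prior gives $\E_1F\le e^\eps F(z,\dots,z)$. The prior with $Q=I$ and uniform $q$ gives $F(z,\dots,z)\le e^\eps F(a,\dots,a)$. Combining the three inequalities proves (a).

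(b) Take $\cA_w(x):=|\{t:x_t=1\}|+\Lap(w/\alpha)$. If $w\le\eps n/36=\alpha n/3$, the noise exceeds $n/2$ in a given direction with probability at most $e^{-3/2}/2<1/8$. For $a\in\{1,2\}$, let $r_a$ be the probability that $W\le\eps n/36$ on input $(a,\dots,a)$.

If $r_1\ge r_2$, apply \eqref{eq:def} with $Q=I$ to the event $\{W\le\eps n/36,\ \cA_W>n/2\}$. This gives $7r_1/8\le er_1/8+\delta$, so $r_1\le2\delta$. If $r_2>r_1$, the event with $\cA_W<n/2$ gives $r_2\le2\delta$ in the same way. In both cases $r_1\le2\delta$, and (a) with $a=1$ finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:window}]
Let $T:=\tmix$. Some two rows $a,a'$ of $P^{T-1}$ are at total variation distance above $1/4$. This distance is non-increasing in time, so for $0\le s<T$ there are sets $A_s$ with $P^s(a,A_s)-P^s(a',A_s)\ge1/4$.

Let $G(x)$ be the fraction of these $s$ for which $x_{1+s}\in A_s$, and put $\kappa:=\min\{1/2,\alpha T/(4w)\}$. Release a bit that equals one with probability $\frac12+\kappa(G(x)-\frac12)$. Both outcomes have probability in $[1/4,3/4]$, and altering $w$ entries changes these probabilities by at most $\alpha/4$. So the mechanism is $(\alpha,w)$-window-private.

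Now \eqref{eq:def} at $t=1$ gives $\kappa/4\le\frac34(e^\eps-1)+\delta\le2\eps$. Since $8\eps<1/2$, this forces $\alpha T/(4w)\le8\eps$, which is the claim.
\end{proof}

\section{Proof of Theorem~\ref{thm:known}}\label{app:known}

\subsection{Properties of $H$, $\gamma$ and $\tau$}

\begin{lemma}\label{lem:basic}
All matrices and chains below are assumed to have $H<\infty$.
\begin{enumerate}
\item[(i)] Each row and column sum of $N$ is at least $|N|/H$. Also, $1\le1/\gamma\le\tau\le H$.
\item[(ii)] If $H(N')\le\kappa H(N)$ and $1/\gamma(N')\le\kappa/\gamma(N)$, then $\tau(N')\le\kappa\tau(N)$.
\item[(iii)] A chain has $H\le2/(\gamma\pimin)$. If it is reversible with non-negative eigenvalues, then $H\le5\thit$.
\item[(iv)] If $h-Ph$ is a difference of two probability densities with respect to $\pi$, then $\osc h\le2H$ and $\cE_M(h,h)\le4H$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) For the sums, let one of $f,g$ be the indicator of a state and the other be zero. Next, if $c$ is the midpoint of the range of $f$, then $|f_i-c|+|g_j-c|\le\omega$ for all $i,j$. So $\cV_N\le|N|\omega^2\le H\cE_N$, that is, $1/\gamma\le H$. The rest follows because $u\mapsto u\ln(eH/u)$ increases on $(0,H]$.

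(ii) The function $u\ln(eH/u)$ is increasing in both variables on $\{0<u\le H\}$, and is homogeneous of degree one.

(iii) We have $\omega^2\le2\cV_M/\pimin\le2\cE_M/(\gamma\pimin)$. In the reversible case, write $f=u+v$ and $g=u-v$. Then $\cE_M(f,g)=A+A'$, where
\[
 A:=2\langle u,(I-P)u\rangle_\pi,\qquad A':=2\langle v,(I+P)v\rangle_\pi\ge2\|v\|_\pi^2.
\]
The commute time identity gives $(u_i-u_j)^2\le\thit A$, and clearly $(v_i+v_j)^2\le2A'/\pimin$. By Cauchy--Schwarz, $H\le\thit+2/\pimin$. The return time formula gives $1/\pimin\le1+\thit\le2\thit$.

(iv) We have $(\osc h)^2/H\le\cE_M(h,h)=2\langle h,h-Ph\rangle_\pi\le2\osc h$.
\end{proof}

\subsection{A bound on the mixing window}

We prove part (a) by Nash's method. Fix $j$, and put $f_s:=P^s(\cdot,j)/\pi_j-1$ and $a_s:=\|f_s\|_\pi^2$. Then $f_{s+1}=Pf_s$, $\pi(f_s)=0$, and $\|f_s\|_\infty$ is non-increasing. Since $1+f_s$ is a probability density, $a_s=\pi(f_s(1+f_s))\le\|f_s\|_\infty$. Since $\pi(f_{s+1})=0$, we also have $\|f_s\|_\infty\le\omega(f_{s+1},f_s)$. Therefore
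\begin{equation}\label{eq:nash}
 a_s^2\le\|f_s\|_\infty^2\le H\cE_M(f_{s+1},f_s)=H(a_s-a_{s+1}).
\end{equation}
While $a_{s+1}>0$, this gives $1/a_{s+1}-1/a_s\ge1/H$. Hence $a_s\le H/s$. Moreover, $a_{s+1}\le(1-\gamma)^2a_s$.

Take $s:=\lceil1/\gamma\rceil$ and $r:=\lceil(3+\ln(\gamma H))/\gamma\rceil$. Summing \eqref{eq:nash} over the $s$ indices that start at $s+r$ gives
\[
 s\|f_{2s+r}\|_\infty^2\le Ha_{s+r}\le H^2e^{-2\gamma r}/s.
\]
So $\|f_{2s+r}\|_\infty\le e^{-3}<1/20$. Finally, $2s+r\le(8+\ln(\gamma H))/\gamma\le8\tau$.

\subsection{From windows to secrets}

We now prove part (b). Fix $t,a,a',E$, and let $F_0(x):=\Pr(\cA(x)\in E)$. For $j\ge1$, let $F_j(x)$ be the value of $F_0$ after all entries of $x$ at distance less than $jw$ from $t$ are replaced by $1$. Consecutive functions $F_j$ are within a factor $e^{2\beta}$ of each other, and $F_j$ is eventually constant.

The identity
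\[
 \frac{Q^{s+r}(i,y)}{\pi_y}-1=\sum_z\pi_z\Bigl(\frac{Q^s(i,z)}{\pi_z}-1\Bigr)\Bigl(\frac{Q^r(z,y)}{\pi_y}-1\Bigr)
\]
shows that $|Q^{jw}(i,y)/\pi_y-1|\le20^{-j}$. Put $r_j:=(1+20^{-j})/(1-20^{-j})$.

Given $X_t=a$, the past and the future are independent. The entries up to time $t-jw$, if there are any, have density $Q^{jw}(x_{t-jw},a)/\Pr(X_t=a)\in[1/r_j,r_j]$ with respect to their unconditional law. The law of the entries from time $t+jw$ on changes by a factor of at most $r_j$ when $a$ is replaced by $a'$. So the two conditional laws of the entries on which $F_j$ depends are within a factor $r_j^3\le1+8\cdot20^{-j}$.

Write $\E$ and $\E'$ for the two conditional expectations. Then
\[
 \E F_1-\E'F_1=\sum_{j\ge1}(\E-\E')(F_j-F_{j+1})
 \le\sum_{j\ge1}\frac{8}{20^j}(e^{2\beta}-1)e^{2\beta(j-1)}\,\E'F_1
 \le(e^{2\beta}-1)\,\E'F_1,
\]
where we used $e^{2\beta}\le e$. Thus $\E F_0\le e^{2\beta}\E F_1\le e^{4\beta}\E'F_1\le e^{6\beta}\E'F_0$. \qed

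\section{Proof of Theorem~\ref{thm:safe}}\label{app:safe}

We may assume $b\ge1$. Put $\ell:=kb$ and $B:=11k$, and define
\[
 \cC:=\Bigl\{N\ge0:\ |N|=\ell,\ \ \sum_i|N_{i\cdot}-N_{\cdot i}|\le2k,\ \
 \cE_N(f,g)\ge10^4k\,\omega(f,g)^2\text{ for all }f,g\Bigr\}.
\]
This is a compact convex set of real matrices. Every $N^S$ satisfies the first two conditions, so $w(S)<\infty$ exactly when $N^S\in\cC$. In that case $w(S)\le33H(N^S)\le b$. For a transition matrix $Q$, let
\[
 D(N\|Q):=\sum_{i,j:\,N_{ij}>0}N_{ij}\ln\frac{N_{ij}}{N_{i\cdot}Q_{ij}}\in[0,\infty].
\]

\subsection{A bound for the transition counts}

\begin{lemma}\label{lem:counts}
Let $N$ count the transitions of a chain with matrix $Q$ at a fixed set of times. For every initial distribution and every compact convex set $\cK$ of non-negative matrices,
\[
 \Pr(N\in\cK)\le\exp\Bigl(-\inf_{N'\in\cK}D(N'\|Q)\Bigr).
\]
\end{lemma}

\begin{proof}
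For $z\in(0,\infty)^{d\times d}$, put $\Phi(N,z):=\sum_{i,j}[N_{ij}\ln z_{ij}-N_{i\cdot}Q_{ij}(z_{ij}-1)]$. A counted step from $i$ multiplies $e^\Phi$ by a factor of conditional mean $ue^{1-u}\le1$, where $u=\sum_jQ_{ij}z_{ij}$. Hence $\E e^{\Phi(N,z)}\le1$.

The function $\Phi$ is continuous, linear in $N$ and concave in $z$, and $\sup_z\Phi(N,z)=D(N\|Q)$. By Sion's minimax theorem, for each $c<\inf_{\cK}D(\cdot\|Q)$ there is a single $z$ with $\Phi(\cdot,z)\ge c$ on $\cK$. Now apply Markov's inequality.
\end{proof}

\subsection{The prior as a perturbation of the counts}

\begin{lemma}\label{lem:perturb}
Let $N\in\cC$ and $D(N\|Q)\le B$. Let $\pi$ be a stationary distribution of $Q$, and let $M:=\Diag(\pi)Q$. Then $N_{i\cdot}$ and $N_{\cdot i}$ are within a factor $4/3$ of $\ell\pi_i$ for all $i$, and
\[
 \tfrac34\ell\cE_M\le\cE_N\le\tfrac43\ell\cE_M.
\]
In particular, $H(M)\le\frac43H(N)<\infty$.
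\end{lemma}

\begin{proof}
Put $F_{ij}:=N_{i\cdot}Q_{ij}$ and $\theta:=1/30$. The definition of $\cC$ gives $\sqrt B\,\omega\le\theta\sqrt{\cE_N}$. Relative entropy dominates squared Hellinger distance in each row, so $\sum_{i,j}(\sqrt{F_{ij}}-\sqrt{N_{ij}})^2\le B$. By the triangle inequality,
\begin{equation}\label{eq:energy}
 \bigl|\sqrt{\cE_F}-\sqrt{\cE_N}\bigr|\le\sqrt B\,\omega\le\theta\sqrt{\cE_N}.
\end{equation}

All row sums of $N$ are at least $10^4k$. Let $u_i$ be proportional to $\pi_i/N_{i\cdot}$, with $\max_iu_i=1$. Stationarity reads $\sum_iu_iF_{ij}=u_jN_{j\cdot}$. Hence $\sum F_{ij}u_iu_j=\sum F_{ij}u_i^2$, and
\[
 \cE_F(u,u)=\sum_{i,j}F_{ij}(u_j^2-u_i^2)
 =\sum_{i,j}(F_{ij}-N_{ij})(u_j^2-u_i^2)+\sum_i(N_{\cdot i}-N_{i\cdot})u_i^2.
\]
Put $\eta:=\sqrt{\cE_N(u,u)}$. In the first sum on the right, write $F-N=(\sqrt F-\sqrt N)(\sqrt F+\sqrt N)$ and use $|u_j^2-u_i^2|\le2|u_j-u_i|$. By Cauchy--Schwarz and \eqref{eq:energy}, this sum is at most $2(2+\theta)\sqrt B\,\eta$. The second sum is at most $2k\osc u\le2\theta\sqrt B\,\eta$. So
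\[
 (1-\theta)^2\eta^2\le4(1+\theta)\sqrt B\,\eta.
\]
This gives $\eta\le4.5\sqrt B$, and so $\osc u\le\theta\eta/\sqrt B\le0.15$.

The ratio $\ell\pi_i/N_{i\cdot}$ equals $u_i$ divided by a weighted average of $u$, so it lies in $[0.85,1/0.85]$. Row $i$ of $\ell M$ is this ratio times row $i$ of $F$. Together with \eqref{eq:energy}, this proves the claim on energies. The claim on column sums follows from $|N_{\cdot i}-N_{i\cdot}|\le k\le10^{-4}N_{i\cdot}$.
\end{proof}

\subsection{A lower bound on the probability of a secret}

The next lemma does not require $Q$ to fit the counts well.

\begin{lemma}\label{lem:rare}
Let $N\in\cC$ and $\Delta:=D(N\|Q)<\infty$. Then $Q^t(y,a)\ge n^{-2}e^{-\Delta/2}$ for all states $y,a$ and all $t\ge b$.
\end{lemma}

\begin{proof}
Let $\hat P_{ij}:=N_{ij}/N_{i\cdot}$, and use hats for the quantities of this chain. Lemma~\ref{lem:perturb}, applied to $\hat P$, gives $\hat H\le\frac43\cdot10^{-4}b$ and $\hat M_{ij}\le\frac43N_{ij}/\ell$. Set $r:=\lceil8\hat H\rceil\le9\hat H$. Since $2r\le b$ and $\min_yQ^t(y,a)$ is non-decreasing in $t$, it suffices to treat $t=2r$.

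Put $K_s(i,j):=\hat P^s(i,j)/\hat\pi_j$. By Theorem~\ref{thm:known}(a), $K_s\in[0.95,1.05]$ for $s\ge r$. In particular,
\[
 p:=\hat P^{2r}(y,a)\ge0.95/\hat H\ge1/n.
\]
The function $\sum_{s<r}K_s(\cdot,j)$ has mean $r$ under $\hat\pi$, and satisfies the hypothesis of Lemma~\ref{lem:basic}(iv). So it is at most $r+2\hat H\le11\hat H$.

Let $(Y_s)_{s=0}^{2r}$ be a $\hat P$-chain started at $y$, and let $\E'$ denote expectation given $Y_{2r}=a$. Splitting the sum at $s=r$, the conditional expected number of transitions $i\to j$ is
\begin{equation}\label{eq:bridge}
 \hat M_{ij}\sum_{s=0}^{2r-1}\frac{K_s(y,i)K_{2r-1-s}(j,a)}{K_{2r}(y,a)}
 \le\frac{1.05}{0.95}\cdot22\hat H\hat M_{ij}\le\frac{N_{ij}}{10}.
\end{equation}

On the support of $N$, define
\[
 \rho_{ij}:=Q_{ij}/\hat P_{ij}>0,\qquad
 \psi_{ij}:=\rho_{ij}-1-\ln\rho_{ij}\ge0,\qquad
 v_{ij}:=1-\min\{\rho_{ij},2\}.
\]
With sums restricted to this support, let $o_i:=\sum_j\hat P_{ij}(1-\rho_{ij})\ge0$ and
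\[
 D_i:=\sum_j\hat P_{ij}\ln(1/\rho_{ij})=o_i+\sum_j\hat P_{ij}\psi_{ij},
 \qquad\text{so that}\qquad\Delta=\sum_iN_{i\cdot}D_i.
\]
We have $|v|\le1$ and $\psi\ge(\rho-1)^2/(2\max\{1,\rho\})$. Treating $\rho\le2$ and $\rho>2$ separately gives
\[
 e^v\le1+v+v^2\le1+(1-\rho)+4\psi.
\]
Thus $\sum_j\hat P_{ij}e^{v_{ij}}\le e^{4D_i}$. It follows that $U:=\sum_{s<2r}(v_{Y_sY_{s+1}}-4D_{Y_s})$ satisfies $\E e^U\le1$, and hence $\E'U\le\ln\E'e^U\le\ln(1/p)$.

Since $\ln(1/\rho)\le v+\psi$, inequality \eqref{eq:bridge} yields
\[
 \E'\sum_{s<2r}\ln\frac1{\rho_{Y_sY_{s+1}}}
 \le\E'U+\frac1{10}\sum_{i,j}N_{ij}(4D_i+\psi_{ij})\le\ln\frac1p+\frac\Delta2.
\]
By Jensen's inequality, $Q^{2r}(y,a)\ge p\,\E'\prod_s\rho_{Y_sY_{s+1}}\ge p^2e^{-\Delta/2}$.
\end{proof}

\subsection{Validity given a secret}

Fix a prior $(q,Q)$. Call $S\in\cS$ \emph{misleading} if $w(S)<\infty$ but $Q$ is not $w(S)$-mixing.

\begin{lemma}\label{lem:sound}
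If $\Pr(X_t=a)>0$, then $\Pr(\text{some $S$ is misleading}\mid X_t=a)\le\delta/8$.
\end{lemma}

\begin{proof}
We may assume $\cC\ne\emptyset$. Then $d\le b$ by Lemma~\ref{lem:basic}(i), so $2d+2\le n$. Let $\Delta:=\min_{\cC}D(\cdot\|Q)$, which is attained by lower semicontinuity. We first show that, for each $S$ and every initial distribution,
\begin{equation}\label{eq:uncond}
 \Pr(S\text{ is misleading})\le ne^{-\max\{B,\Delta\}}.
\end{equation}
If $\Delta\ge B$, this is Lemma~\ref{lem:counts} with $\cK=\cC$.

Otherwise, fix a stationary $\pi$ for $Q$. Lemma~\ref{lem:perturb} gives $H(M)<\infty$. Choose pairs $(f^1,g^1)$ and $(f^2,g^2)$ that attain $\gamma(M)$ and $H(M)$. Consider the $2d+2$ half-spaces
\[
 \{N_{i\cdot}\le\ell\pi_i/2\},\qquad\{N_{\cdot i}\le\ell\pi_i/2\},\qquad
 \{\cE_N(f^j,g^j)\ge2\ell\cE_M(f^j,g^j)\}.
\]
By Lemma~\ref{lem:perturb}, $D(\cdot\|Q)>B$ on the intersection of any one of them with $\cC$. By Lemma~\ref{lem:counts}, $N^S$ lies in that intersection with probability at most $e^{-B}$.

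Suppose that $N^S\in\cC$ avoids all the half-spaces. Then $\cV_{N^S}\ge\ell\cV_M/2$, so $\gamma(N^S)\le4\gamma(M)$. Also $H(M)\le2H(N^S)$. Lemma~\ref{lem:basic}(ii) gives $8\tau(M)\le32\tau(N^S)\le w(S)$. By Theorem~\ref{thm:known}(a), $S$ is not misleading. This proves \eqref{eq:uncond}.

If $t\le n/2+1$, no block starts before time $t$, so the argument for \eqref{eq:uncond} applies conditionally on $X_t=a$. If $t>n/2+1$ and $\Delta<\infty$, Lemma~\ref{lem:rare} gives $\Pr(X_t=a)\ge n^{-2}e^{-\Delta/2}$. If $\Delta=\infty$, the event in \eqref{eq:uncond} is null. In every case,
\[
 \Pr(S\text{ is misleading}\mid X_t=a)\le n^3e^{-B/2}.
\]
Since $|\cS|\le n4^k$, a union bound gives $n^44^ke^{-11k/2}\le n^4e^{-4k}\le\delta/8$.
\end{proof}

\subsection{Overall privacy bound}

Altering two blocks changes each $s(w)$ by at most two, because those blocks can be added to any set in Step~5. We use the AboveThreshold theorem \cite[Theorem~3.23]{DR14}. It states that for queries of sensitivity one, with threshold noise $\Lap(2/\alpha)$ and query noise $\Lap(4/\alpha)$, the first index above the threshold is $\alpha$-differentially private. Applied to the queries $s(w)/2$, it shows that altering two blocks changes the law of $W$ by a factor of at most $e^\alpha$. Moreover,
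\begin{equation}\label{eq:noise}
 \Pr\Bigl(\max_{0\le w\le b}|Z_w|\ge m/8\Bigr)\le ne^{-\alpha m/64}\le\delta/8.
\end{equation}

Fix a prior and a family $(\cA_w)$. Let $w_0$ be the least $w\in[b]$ for which $Q$ is $w$-mixing, or $w_0:=n$ if there is none. For the analysis only, put $W':=\max\{W,w_0\}$. We claim that $(W',\cA_{W'})$ is $(\eps,0)$-private for this prior.

If $w_0=n$, then $W'=n$, and the output laws on any two inputs are within a factor $e^\alpha$. If $w_0\le b$, then $w_0$ consecutive positions meet at most two blocks, and every $\cA_w$ with $w\ge w_0$ is $(\alpha,w_0)$-window-private. So $(W',\cA_{W'})$ is $(2\alpha,w_0)$-window-private. Theorem~\ref{thm:known}(b) proves the claim, as $12\alpha=\eps$.

Outside the event in \eqref{eq:noise}, either $W=n$ or $s(W)\ge1$. In the second case some $S$ has $w(S)\le W$, and then $w_0\le W$ unless $S$ is misleading. By Lemma~\ref{lem:sound}, $\Pr(W\ne W'\mid X_t=a)\le\delta/4$ for every secret of positive probability. Passing from $W$ to $W'$ under $X_t=a$, and back under $X_t=a'$, proves \eqref{eq:def} with additive term $(1+e^\eps)\delta/4\le\delta$. \qed

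\section{Proof of Theorem~\ref{thm:accurate}}\label{app:accurate}

Keep $\ell=kb$ and $B=11k$. For a large enough $C$, we have $b\ge2\cdot10^4H$. Fix $S\in\cS$, write $N:=N^S$, and let $\cT$ be the set of $\ell$ times whose transitions are counted.

\subsection{Visit counts}

Let $\rho:=\max_i|N_{i\cdot}/(\ell\pi_i)-1|$. For a state $i$, let $h$ solve $h-Ph=\mathbf{1}_{\{i\}}/\pi_i-1$. Then
\[
 \frac{N_{i\cdot}}{\pi_i}-\ell
 =\sum_{t\in\cT}\bigl[h(X_{t+1})-Ph(X_t)\bigr]+\sum_{t\in\cT}\bigl[h(X_t)-h(X_{t+1})\bigr].
\]
The second sum telescopes within each block. By Lemma~\ref{lem:basic}(iv), it is at most $2Hk$ in absolute value.

The first sum, $U$, is a sum of martingale differences bounded by $2H$. Their total conditional variance $V$ satisfies
\[
 V\le\sum_{x,y}N_{x\cdot}P_{xy}(h_x-h_y)^2\le4H(1+\rho)\ell.
\]
With $\lambda:=1/(40H)$, the inequality $e^v\le1+v+v^2$ on $[-1,1]$ gives $\E e^{\pm\lambda U-\lambda^2V}\le1$. So with probability at least $1-2de^{-B}$, the bound $|U|\le\lambda V+B/\lambda$ holds for every $i$. On that event,
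\[
 \rho\ell\le(1+\rho)\ell/10+442Hk,\qquad\text{and hence}\qquad\rho\le1/7.
\]
Since $k\le10^{-4}\ell\pi_i$, both $N_{i\cdot}$ and $N_{\cdot i}$ are then at most $\frac54\ell\pi_i$. Thus $\cV_N\le\frac54\ell\cV_M$.

\subsection{Application of a matrix tail inequality}

We use the following consequence of \cite[Theorem~5.1.1]{T15}. Consider independent positive semidefinite matrices of dimension $r$ and norm at most $L$, whose sum has mean at least $\mu I$. For $\eta\in(0,1)$, the sum is at least $(1-\eta)\mu I$ with probability at least $1-re^{-\eta^2\mu/(2L)}$.

Attach to each state $i$ an independent list of i.i.d.\ draws from $P(i,\cdot)$. Generate the transitions at times in $\cT$ by reading the next entry of the current state's list, and use separate randomness at other times. This produces the correct law for $X$. Let $N'$ count the first $\lceil6\ell\pi_i/7\rceil$ entries of each list $i$. When $\rho\le1/7$, we have $N\ge N'$ entrywise.

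The form $\cE_{N'}$ is a sum of independent forms $(f_i-g_j)^2\le H\cE_M(f,g)$, and its mean is at least $\frac67\ell\cE_M$. Work on pairs $(f,g)$ modulo common constants, with the inner product defined by $\cE_M$. Taking $\eta=5/12$ gives $\cE_{N'}\ge\frac12\ell\cE_M$, except with probability at most $2de^{-0.07\ell/H}\le2de^{-B}$.

\subsection{Overall bound on the window}

On the two events above, $H(N)\le2H\le b/10^4$ and $\gamma(N)\ge2\gamma/5$. By Lemma~\ref{lem:basic},
\[
 w(S)\le w_1:=\lceil80\tau\rceil\le81\tau\le b.
\]
Since $d\le H$, this holds for all $S\in\cS$ except with probability at most $4d|\cS|e^{-B}\le n^24^ke^{-11k}\le\delta/8$.

A set of blocks that meets every member of $\cS$ contains more than half of each group. So $s(w_1)>m/2$. Outside the event in \eqref{eq:noise}, Step~6 therefore returns $W\le w_1$. \qed

\end{document}
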